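# Extremal and Threshold Results on Telltales of Terminal-Free Extended Pattern Languages over Two Letters

Claude

*Autonomous unpublished manuscript*

**Abstract.** Over two letters, the terminal-free extended pattern languages cannot be learned in the limit, because the language of $x_1^2x_2^2x_3^2$ has no telltale (Reidenbach, 2002). We determine how far this obstacle extends when no variable occurs more than $m$ times. For every $m$, only finitely many such languages have a telltale. For large $m$, the greatest number of variables in a succinct pattern for one of them lies between $2.95^{m^2}$ and $(4+o(1))^{m^2}$.

Random patterns lose their telltales much earlier. Arrange $m$ copies of each of $n\ge2$ variables in uniformly random order. As $m\to\infty$, the probability that the language has a telltale over two letters tends to 1 if $n\le 2^m/m^3$, and to 0 if $n\ge m^82^m$.

## 1 Introduction

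A class of languages can be identified from positive data in Gold's model [Gol67] only if each member has a *telltale*: a finite subset that lies in no smaller language of the class [Ang80]. For Shinohara's extended pattern languages [Shi82], the existence of telltales depends on the alphabet and on the frequencies of the variables. Mitchell [Mit98] proved learnability when every variable occurs exactly $m$ times. Reidenbach [Rei02, Rei06] then showed that, over two letters, the language of $x_1^2x_2^2x_3^2$ has no telltale among all terminal-free extended pattern languages. He noted that this pattern belongs to one of Mitchell's classes, and he suspected that such patterns are common.

In [Rei08] he characterized the telltales of terminal-free patterns and proved that they always exist over three or more letters. Gao [Gao19] showed that the binary counterexample persists when all variables occur at most four times. Mousawi and Zilles [MZ26] recently found a counterexample for equal-length relational patterns. These negative results concern particular target languages. To our knowledge, the literature contains no bound relating the existence of a telltale to the number and the frequency of the variables.

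We give such bounds for terminal-free patterns over two letters. Let $N(m)$ be the supremum of the number of variables in a succinct pattern whose language has a telltale and whose variables occur at most $m$ times each. Sections 3 and 4 show that $N(m)$ is always finite and that, for large $m$,
$$2.95^{m^2}\le N(m)\le(4+o(1))^{m^2}.$$
Thus Reidenbach's lemma holds for all but finitely many languages of any bounded frequency. For large $n$, the least frequency bound that admits a succinct pattern with a telltale and at least $n$ variables lies between $0.7\sqrt{\log_2n}$ and $0.8\sqrt{\log_2n}$.

Sections 5 and 6 treat random terminal-free patterns from Mitchell's classes. Their telltales disappear at $2^m$ variables, up to a factor polynomial in $m$.

## 2 Preliminaries

Throughout, $\Sigma=\{\mathtt a,\mathtt b\}$, and a *pattern* is a non-empty word of variables. We write $\mathrm{var}(\alpha)$ for the set of variables of $\alpha$ and $|\alpha|_x$ for the number of occurrences of $x$. The *frequency* of $\alpha$ is $\max_x|\alpha|_x$. A *substitution* is a morphism $\sigma$ into $\Sigma^*$, possibly erasing, and $L(\alpha)$ is the set of all words $\sigma(\alpha)$. A pattern is *succinct* if no shorter pattern has the same language.

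Let $W\subseteq L(\alpha)$ be finite. Following [Rei02], a pattern $\beta$ with $W\subseteq L(\beta)\subsetneq L(\alpha)$ is a *passe-partout* for $W$. If there is none, $W$ is a *telltale* for $L(\alpha)$. A *text* for a language is a sequence listing exactly its words. A strategy *identifies* a language if its guesses converge to a correct pattern on every text for it.

We use three known results.

**Fact 1** ([JSSY95]). *$L(\beta)\subseteq L(\alpha)$ if and only if $\phi(\alpha)=\beta$ for some morphism $\phi$.*

**Fact 2** ([BB75]). *If a strategy identifies $L$, then there is a finite sequence of words of $L$ after which it outputs a correct pattern and retains it on all further words of $L$.*

**Fact 3** (Kolmogorov–Rogozin, [Rog61]). *Suppose that none of $t$ independent real random variables takes any single value with probability above $1-\delta$. Then their sum takes any single value with probability $O((\delta t)^{-1/2})$.*

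Suppose that $L(\beta)=L(\alpha)$ and $|\beta|<|\alpha|$. Composing the two morphisms given by Fact 1 yields a morphism that fixes $\alpha$ and erases a variable. Conversely, a variable erased by a morphism fixing $\alpha$ can be deleted without changing the language. A non-erasing morphism fixing $\alpha$ is the identity on $\mathrm{var}(\alpha)$. Hence
$$\alpha\text{ is succinct}\iff\text{every morphism fixing }\alpha\text{ is the identity on }\mathrm{var}(\alpha).\tag{1}$$
Moreover, every pattern has an equivalent succinct pattern of no greater frequency.

The *random pattern* $\alpha_{n,m}$ is a uniformly random arrangement of $m$ copies of each of $n$ variables. We generate it by giving every variable $m$ independent uniform *points* in $[0,1]$ and reading all points from left to right.

Recall that $k$ uniform points cut $[0,1]$ into gaps whose lengths $(p_0,\dots,p_k)$ are uniform on the simplex. We may write $p_i=E_i/Z$, where the $E_i$ are independent exponential variables of mean 1 and $Z=\sum E_i$. The vector $p$ is independent of $Z$.

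For a non-negative vector $v$, let $|v|$ be the sum of its coordinates. We have $0\in\mathbb N$, and all asymptotic statements refer to $m\to\infty$.

## 3 An Upper Bound on the Number of Variables

We begin with the words that a telltale needs.

**Definition 1 (Witness).** *A substitution $\sigma$ marks $x\in\mathrm{var}(\alpha)$ with a letter if that letter occurs exactly once in $\sigma(x)$ and in the image of no other variable of $\alpha$. A word $w\in L(\alpha)$ is a witness for $x$ if every $\sigma$ with $\sigma(\alpha)=w$ marks $x$ with some letter.*

The following criterion is Reidenbach's [Rei08]. We include a proof that also controls the frequency of the passe-partout, as Gao [Gao19] did for $x_1^2x_2^2x_3^2$.

**Lemma 1.** *Let $\alpha$ have frequency at most $m$.*

1. *If every variable has a witness, then $\alpha$ is succinct, and one witness per variable gives a telltale.*
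2. *If $\alpha$ is succinct and some variable has no witness, then every finite $W\subseteq L(\alpha)$ has a passe-partout of frequency at most $3m$.*

*Proof.* 1. If a morphism fixing $\alpha$ erased $x$, every word of $L(\alpha)$ could be generated with $x$ erased. So $\alpha$ is succinct.

Now let $L(\beta)\subseteq L(\alpha)$ contain the witnesses, and write $\beta=\phi(\alpha)$. If $\tau(\beta)$ is the witness for $x$, then $\tau\phi$ marks $x$. Hence some variable $x'$ occurs exactly once in $\phi(x)$ and in no other $\phi(y)$. Mapping each $x'$ to $x$ and erasing everything else sends $\beta$ to $\alpha$. Thus $L(\beta)=L(\alpha)$.

2. Let $x$ have no witness. We may assume that $W=\{w_1,\dots,w_t\}$ contains a non-empty word. Choose $\sigma_i$ with $\sigma_i(\alpha)=w_i$ that does not mark $x$.

For each $i$, consider the positions of the words $\sigma_i(y)$, taking one word for each variable $y$. Every letter of $\sigma_i(x)$ fills at least two of these positions. We can therefore partition the positions into classes of at most three positions with equal letters, so that no position of $\sigma_i(x)$ is alone in its class. Replace each class by a new variable, turning $\sigma_i(y)$ into $\phi_i(y)$.

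Put $\phi(y)=\phi_1(y)\cdots\phi_t(y)$ and $\beta=\phi(\alpha)$. Then $\beta$ has frequency at most $3m$ and $W\subseteq L(\beta)\subseteq L(\alpha)$. If $\psi(\beta)=\alpha$ for some morphism $\psi$, then $\psi\phi$ is the identity by (1). Some variable therefore occurs exactly once in $\phi(x)$ and in no other $\phi(y)$, contrary to the choice of the classes. By Fact 1, $L(\beta)\ne L(\alpha)$. □

Over two letters, marking has a linear description. Similar vectors, with gaps between terminal symbols, are used in [MZ26].

**Definition 2 (Gap vectors).** *Let $\alpha=\alpha_0x\alpha_1x\cdots x\alpha_k$, where $k=|\alpha|_x$. For $y\in\mathrm{var}(\alpha)\setminus\{x\}$ put*
$$v_x(y)=(|\alpha_0|_y,\dots,|\alpha_k|_y).$$
*Let $G(x)$ consist of these vectors, $(1,\dots,1,0)$ and $(0,1,\dots,1)$. Let $M(x)$ be the set of linear combinations of $G(x)$ with coefficients in $\mathbb N$.*

For $g\in\mathbb N^{k+1}$ write $w(g)=\mathtt b^{g_0}\mathtt a\mathtt b^{g_1}\cdots\mathtt a\mathtt b^{g_k}$. A substitution marking $x$ with $\mathtt a$ maps $x$ into $\mathtt b^*\mathtt a\mathtt b^*$ and all other variables into $\mathtt b^*$. Consequently,
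$$\{\sigma(\alpha)\mid\sigma\text{ marks }x\text{ with }\mathtt a\}=\{w(g)\mid g\in M(x)\}.\tag{2}$$

*Example 1.* In $x_1^2x_2^2x_3^2$ we have $G(x_3)=\{(2,0,0),(1,1,0),(0,1,1)\}$ and $v_{x_2}(x_1)=(2,0,0)$. So every word obtained by marking $x_3$ is also obtained by marking $x_2$ and erasing $x_3$. This is the counterexample of [Rei02].

Counting the possible sets $G(x)$ would give only a doubly exponential bound on $N(m)$. We will instead describe a variable by a small part of $G(x)$. For $H=1$, the next lemma is an argument of Eisenbrand and Shmonin [ES06].

**Lemma 2.** *Let $g=\sum_{v\in G}\ell_vv$ with $\ell_v\in\mathbb N$, where $G\subseteq\mathbb N^{k+1}$, $k\le m$, and $|v|\le m$ for all $v\in G$. Let $H,d$ be positive integers with*
$$(H+1)^{d-m-1}>(dm)^{m+1}.$$
*Then $g$ has such a representation, with no new non-zero coefficient, in which fewer than $d$ coefficients are at least $H$.*

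*Proof.* Suppose that $\ell_v\ge H$ on a set $D$ of $d$ vectors. The $(H+1)^d$ combinations of $D$ with coefficients in $\{0,\dots,H\}$ take at most $(dm(H+1))^{m+1}$ values, so two of them coincide. This gives a relation $\sum_{v\in D}c_vv=0$ with integers $|c_v|\le H$, at least one of them positive.

Subtract $c$ from $\ell$ repeatedly, until a coefficient on $D$ first falls below $H$. No coefficient becomes negative, and fewer coefficients are now at least $H$. Repeat as long as necessary. □

**Theorem 1.** *$N(m)$ is finite for every $m$, and*
$$N(m)\le4^{\,m^2+O(m^{3/2}\sqrt{\log m})}.$$

*Proof.* As $N$ is non-decreasing, we may assume that $m$ is large. Let $\alpha$ be succinct of frequency at most $m$, and let $L(\alpha)$ have a telltale. By Lemma 1, every variable has a witness.

A substitution marks at most two variables. Hence fewer than $4^{m+1}$ variables have a witness of length at most $2m$. Each remaining variable $x$ has, after exchanging the letters if necessary, a witness $w(g_x)$ with $g_x\in M(x)$ and $|g_x|>m$. This word contains too many letters $\mathtt b$ for $x$ to be marked with $\mathtt b$. So (2) gives
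$$g_x\notin M(x')\quad\text{for all }x'\ne x.\tag{3}$$

Put $s=\lceil2\sqrt{m\log_2m}\,\rceil$. Apply Lemma 2 to $g_x$ twice, first with $H=1$, $d=m^2$, and then with $H=2^s$, $d=m+1+s\le 2m$. Its hypothesis holds because
$$2^{m^2-m-1}>m^{3(m+1)}\qquad\text{and}\qquad 2^{s^2}\ge m^{4m}>(2m^2)^{m+1}.$$
Collecting the terms with coefficients below $2^s$ into one vector $\rho_x$, we obtain
$$g_x=\rho_x+\sum_{v\in A_x}\ell_vv,\qquad\rho_x\in M(x),\quad A_x\subseteq G(x),\quad|A_x|\le m+s.$$
Fewer than $m^2$ terms were collected, so the coordinates of $\rho_x$ are below $m^32^s$.

If $(A_x,\rho_x)=(A_{x'},\rho_{x'})$, then $g_x\in M(x')$, and so $x=x'$ by (3). For each $k\le m$, there are at most $\binom{2m+1}{m}\le4^m$ vectors $v\in\mathbb N^{k+1}$ with $|v|\le m$, including the zero vector. Counting the pairs $(A_x,\rho_x)$ yields
$$|\mathrm{var}(\alpha)|\le4^{m+1}+m\cdot4^{m(m+s)}(m^32^s)^{m+1}.\qquad\square$$

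**Corollary 1.** *For each $m$, only finitely many languages of patterns of frequency at most $m$ have a telltale. Any strategy that identifies infinitely many languages of patterns of frequency at most $m$ converges to a wrong pattern on some text for a pattern of frequency at most $3m$.*

*Proof.* Such a language with a telltale has a succinct pattern of length at most $mN(m)$. This proves the first claim.

The strategy therefore identifies one of these languages that has no telltale. Take the sequence from Fact 2. By Lemma 1, its words have a passe-partout $\beta$ of frequency at most $3m$. Continue the sequence to a text for $L(\beta)$. □

The frequency bound has to apply to every variable.

*Example 2.* Let $n\ge3$ be odd and $\alpha=(x_1yx_1)(x_2yx_2)\cdots(x_nyx_n)$. By parity, a letter occurring exactly $n$ times in $\sigma(\alpha)$ marks $y$. It follows that $\mathtt b^{i-1}\mathtt{aba}\,\mathtt b^{n-i}$ is a witness for both $y$ and $x_i$. So $L(\alpha)$ has a telltale, although all variables but one occur only twice.

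## 4 Patterns with Many Variables and a Telltale

We now show that the exponent in Theorem 1 has the right order. Our pattern will be a concatenation of many blocks on disjoint sets of variables. Each block has slightly fewer than $m$ variables, so that every $M(x)$ lies in a proper subspace. Put
$$\eta=\gamma+\sum_{j\ge1}2^{-j}\ln j=1.085\ldots,$$
where $\gamma$ is Euler's constant. Then $e^\eta>2.95$.

Fix a small $\epsilon>0$ and let $r=\lfloor(1-4\epsilon)m\rfloor$. A *block* is a pattern with $r$ variables occurring $m$ times each. For a variable $x$ of a block, let $V_x\subseteq\mathbb R^{m+1}$ be spanned by the following $r+2$ *columns*: the vectors $v_x(y)$ within the block, the all-ones vector, and the first and last unit vectors. We say that $x$ *escapes* $x'$ if $v_x(y)\notin V_{x'}$ for some $y\neq x$ in the block of $x$.

Let $\mathcal C=\{c\in\mathbb N^{m+1}:|c|=m\}$, so that $|\mathcal C|\le4^m$. In a random block, condition on the points of $x$, with gap lengths $p_i$. The vectors $v_x(y)$ are then independent, with the multinomial law
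$$\pi_x(c)=m!\prod_i p_i^{c_i}/c_i!\qquad(c\in\mathcal C).$$

**Lemma 3.** *With probability $1-o(1)$, the block $\alpha_{r,m}$ has the following properties.*

1. *$|V_x\cap\mathcal C|\le\exp(m^{2/3})$ for all $x$.*
2. *$\pi_x(v_x(y))\le e^{-(\eta-\epsilon)m}$ for all $x\ne y$.*
3. *Every variable escapes every other variable of the block.*

*Proof.* 1. We adapt Odlyzko's argument for subspaces spanned by random sign vectors [Odl88]. Constants may depend on $\epsilon$.

Fix $x$ and put $\lambda_i=mp_i$. Except with probability $e^{-\Omega(m)}$, at most $2\epsilon m$ indices have $\lambda_i<\epsilon$. Condition on such points for $x$.

Each $c\in V_x\cap\mathcal C$ is a combination, with non-zero coefficients, of a linearly independent set $D$ of columns. These columns form an invertible matrix on some set $I$ of $|D|$ rows, and $c$ is determined by $D$ and its entries on $I$. So at most $((r+3)(m+1))^{\sqrt m}\le\exp(m^{2/3})$ vectors arise with $|D|\le\sqrt m$.

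It remains to exclude $|D|>\sqrt m$. Fix one of the $e^{O(m)}$ choices of $c$ and of the index sets $D$ and $I$. Outside $I$, at least $2\epsilon m-1$ rows have $\lambda_i\ge\epsilon$. Choose two disjoint sets $I',I''$ of $\lceil\epsilon m/2\rceil$ such rows.

The law $\pi_x$ is that of independent Poisson variables with means $\lambda_i$, conditioned on having sum $m$. This condition has probability $\Theta(m^{-1/2})$, and the Poisson sum over $I''$ takes any value with probability $O(m^{-1/2})$. Outside $I''$, the law of a random column is therefore at most a constant times the independent Poisson law. At the cost of a factor $e^{O(m)}$, we may treat all random entries in the rows $I\cup I'$ as independent Poisson variables.

The rows $I$ determine the coefficients. At least $\sqrt m-3$ random columns have a non-zero coefficient. By Fact 3, each row of $I'$ then gives the required entry of $c$ with probability $O(m^{-1/4})$, independently of the other rows. The total probability is at most $e^{O(m)}m^{-\epsilon m/8}$, which remains $o(1)$ after summing over $x$.

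2. Given $E_0,\dots,E_m$, let the $K_i$ be independent Poisson variables with means $E_i$. Conditioned on $\sum K_i=m$, an event of probability $\Theta(m^{-1/2})$, the pair $(E/Z,K)$ has the law of $(p,v_x(y))$. On that event,
$$-\ln\pi_x(K)=m\ln Z-\ln m!+\sum_i(\ln K_i!-K_i\ln E_i).$$
Before conditioning, the summands are independent, identically distributed, and have all moments. Since $\Pr(K_i\ge j)=2^{-j}$ and $\mathbb E(E_i\ln E_i)=1-\gamma$, their mean is $\eta-1$. Also $m\ln m-\ln m!=m+o(m)$.

Eighth moments, applied to the sum and to $Z$, show that the right-hand side is below $(\eta-\epsilon)m$ with probability $O(m^{-4})$. After conditioning and summing over $x,y$, the failure probability is $O(m^{-3/2})$.

3. Fix distinct $x,x',y$. Restrict the block to these three variables and cut the result into pieces of length four, ignoring any remainder. Except with probability $e^{-\Omega(m)}$, at least $m/100$ pieces equal $x'xyx'$ or $x'yxx'$. Indeed, for independent uniform letters their expected number is about $m/54$, and conditioning on the letter counts costs only a polynomial factor.

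In the full block, exchange $x$ and $y$ in any subset of these pieces. This leaves $V_{x'}$ unchanged, while different subsets give different vectors $v_x(y)$. The exchanges partition the blocks into classes, and the distribution on each class is uniform. If $V_{x'}$ satisfies property 1, then $v_x(y)\in V_{x'}$ on at most a fraction $\exp(m^{2/3})2^{-m/100}$ of the class. Sum over $x,x'$. □

**Theorem 2.** *There are succinct patterns with at least $e^{(\eta-o(1))m^2}$ variables, each occurring exactly $m$ times, whose languages have telltales. In particular, $N(m)\ge2.95^{m^2}$ for all large $m$.*

*Proof.* Take $R=\lfloor e^{(\eta-3\epsilon)m(r-1)}\rfloor$ independent random blocks on disjoint sets of variables. Call a block *good* if it has the properties in Lemma 3.

Let $x,x'$ lie in different blocks, and condition on the block of $x'$ and the points of $x$. If both blocks are good and $x$ does not escape $x'$, then each of $r-1$ independent vectors falls into
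$$\{c\in V_{x'}\cap\mathcal C:\pi_x(c)\le e^{-(\eta-\epsilon)m}\}.$$
By property 1, this event has probability at most $e^{-(\eta-2\epsilon)m(r-1)}$.

Discard every block that is not good, and every good block with a variable that fails to escape some variable of another good block. A given block is discarded with probability at most
$$o(1)+Rr^2e^{-(\eta-2\epsilon)m(r-1)}=o(1).$$
So in some outcome at least $R/2$ blocks remain. Let $\alpha$ be their concatenation.

In $\alpha$, variables of other blocks contribute to $G(x)$ only multiples of the first and last unit vectors. Hence $M(x)\subseteq V_x$. Every $x$ escapes every $x'\ne x$, and finitely many proper subspaces of $\mathbb R^{r-1}$ cannot cover $\mathbb N^{r-1}$. Thus some combination $g\in M(x)$ of the $r-1$ vectors $v_x(y)$ lies in no $V_{x'}$ with $x'\ne x$.

The word $w(g)$ contains exactly $m$ letters $\mathtt a$. So any substitution generating it marks some variable $x'$ with $\mathtt a$. By (2) we have $g\in M(x')$, whence $x'=x$. Every variable therefore has a witness, and Lemma 1 applies. As $\epsilon$ was arbitrary, the theorem follows. □

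## 5 Random Patterns with Few Variables

In a random pattern the variables are not confined to small blocks. Let $[x,y]=w(v_x(y))$ be the word obtained by mapping $x$ to $\mathtt a$, mapping $y$ to $\mathtt b$ and erasing everything else. It is uniform among $B=\binom{2m}{m}\ge4^m/(2\sqrt m)$ words.

For $n$ somewhat below $2^m$, most of these words come from only one pair. The difficulty is that *every* variable needs a witness. We use two estimates.

For a set $Q$ of variables, consider the gaps formed by all their points. Let $\kappa(Q)$ be the largest probability with which $m$ new uniform points have prescribed counts in these gaps. Further, let $P(w_1,w_2,w_3)$ be the probability that $[x,y_i]=w_i$ for $i=1,2,3$, where $x,y_1,y_2,y_3$ are distinct.

**Lemma 4.**

1. *For a fixed $Q$, except with probability $e^{-\Omega(m)}$, we have $\kappa(Q)\le2^{-m}$ if $|Q|=1$, and $\kappa(Q)\le4^{-m}$ if $|Q|=4$.*
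2. *For large $m$, we have $\sum P(w_1,w_2,w_3)^2\le32^{-m}$.*

*Proof.* 1. Let $t=|Q|$, and write the $tm+1$ gap lengths as $E_i/Z$. Put
$$f(u)=\max_{c\in\mathbb N}\ln(u^c/c!)=\sum_{l\ge1}\max\{0,\ln(u/l)\}.$$
Then $0\le f(u)\le u$. For every $\theta>0$, the multinomial formula gives
$$\kappa(Q)\le m!\,(\theta Z)^{-m}\exp\Big(\sum_if(\theta E_i)\Big).$$
By Chernoff's bound, except with probability $e^{-\Omega(m)}$,
$$\frac{\ln\kappa(Q)}m\le-1-\ln(\theta t)+t\,\mathbb Ef(\theta E_0)+0.01.$$
Here $\mathbb Ef(\theta E_0)=\sum_{l\ge1}J(l/\theta)$, where $J(u)=\int_u^\infty e^{-v}\,dv/v$ is the exponential integral. We have
$$J(1)<0.22,\qquad J(2)<0.049,\qquad J(3)<0.0131,\qquad\sum_{l\ge4}J(l)\le\sum_{l\ge4}\frac{e^{-l}}4<0.0073.$$
For $t=\theta=1$, the bound is below $-0.70<-\ln2$. For $t=4$ and $\theta=1/2$, it is below $-1.44<-\ln4$.

2. There are $(4m)!/m!^4\ge256^m/(4m+1)^3$ arrangements of the four variables. The number of arrangements giving $(w_1,w_2,w_3)$ is a product of trinomial coefficients, one for each gap of $x$. Put
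$$d_s=\sum_{i+j+l=s}\Big(\frac{s!}{i!\,j!\,l!}\Big)^2.$$
The values $d_0,\dots,d_6$ are $1,3,15,93,639,4653,35169$. Pascal's rule and the Cauchy–Schwarz inequality give $d_{s+1}\le9d_s$. Hence $\sum_sd_s10^{-s}<2.01$, and
$$\sum P^2\le\frac{(4m+1)^6}{65536^m}\sum_{s_0+\dots+s_m=3m}\ \prod_id_{s_i}\le\frac{(4m+1)^6\,10^{3m}\,2.01^{m+1}}{65536^m}.$$
The claim follows from $2010<2048=65536/32$. □

**Theorem 3.** *If $2\le n\le2^m/m^3$, then with probability $1-o(1)$ the language $L(\alpha_{n,m})$ has a telltale consisting of at most $n$ words of length $2m$.*

*Proof.* A *rival* of $(x,y)$ is a pair $(z,z')$ of distinct variables, both different from $x$, with $[z,z']=[x,y]$. The images of a substitution generating $[x,y]$ contain one $\mathtt a$ and one $\mathtt b$ in total. So $[x,y]$ is a witness for $x$ unless it is alternating or $(x,y)$ has a rival.

Fix a set $Y$ of $k=\min\{n,22m+1\}$ variables. With probability $1-o(1)$, the bounds of Lemma 4(1) hold for all subsets of $Y$ of size one or four. We estimate the probability that they hold and one of the events below occurs.

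Here $x$ ranges over all variables, and $y,y_1,y_2,\dots$ are distinct members of $Y\setminus\{x\}$. Variables outside $Y\cup\{x\}$ are called *outer*. Given the points of $y$, prescribing $[y,z]$ or $[z,y]$ prescribes the number of points of $z$ before each point of $y$.

(a) *Some $[x,y]$ is alternating.* The probability is at most $2nk/B$.

(b) *Some rival of some $(x,y)$ contains a member of $Y\setminus\{y\}$.* Treating rivals without $y$ and rivals with $y$ separately gives the bound $2n^2k^2/B+2nk^22^{-m}$.

(c) *For some $x$, a single outer $z$ forms, together with $y_i$, a rival of $(x,y_i)$ for $i=1,\dots,4$.* The bound on $\kappa(\{y_1,\dots,y_4\})$ gives $16n^2k^44^{-m}$.

(d) *Three words $[x,y_1],[x,y_2],[x,y_3]$ coincide.* By Lemma 4(2) and Cauchy–Schwarz, the probability is at most $nk^3(B\cdot32^{-m})^{1/2}$.

(e) *There are distinct outer $z,z_1,z_2,z_3$ with $[z,z_i]=[x,y_i]$ for $i=1,2,3$, or with $[z_i,z]=[x,y_i]$ for $i=1,2,3$.* Lemma 4(2), with Cauchy–Schwarz in the second case, gives $2n^5k^332^{-m}$.

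(f) *For some $x$, there are $m$ rivals of pairs $(x,y_i)$, each consisting of outer variables and possibly $y_i$, whose sets of outer variables are disjoint.* Given the points of $x$ and $Y$, the $m$ conditions are independent. The probability is at most $n\big(k(n^2/B+2n2^{-m})\big)^m$.

All six bounds are $o(1)$. Suppose that none of the events occurs, and that for some $x$ no word $[x,y]$ is a witness. By (a), we can choose a rival for each $y\in Y\setminus\{x\}$. By (b), it consists of outer variables and possibly $y$. In particular $n>k$, so at least $22m$ rivals have been chosen.

By (c), an outer variable $z$ belongs to at most three chosen rivals that contain their $y$. It is the first entry of at most four others: by (d), five would give three distinct words, hence three distinct second entries, contrary to (e). Likewise, it is the second entry of at most four others.

So each outer variable belongs to at most 11 chosen rivals. A greedy selection now gives $m$ rivals with disjoint sets of outer variables, contrary to (f). Hence every $x$ has a witness $[x,y]$, and Lemma 1 applies. □

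## 6 Random Patterns with Many Variables

Above the threshold we must exclude witnesses of every length. We will show that all candidates can be generated while one fixed variable is erased. We borrow the notion of a spread measure from the theory of thresholds (cf. [FKNP21]), but need only the usual second moment argument.

**Definition 3 (Spread).** *Let $\mu$ be a probability measure on $\Omega$. A probability measure on $\Omega^s$ is $K$-spread if, for every $t$, its marginal on any $t$ coordinates is at most $K^t\mu^{\otimes t}$.*

**Lemma 5.** *Let $F\subseteq\Omega^s$ carry a $K$-spread probability measure, where $K$ is an integer. The probability that no $s$ distinct members of $q$ independent samples from $\mu$ form a tuple in $F$ is at most $(1-1/e)^{\lfloor q/(s^2K)\rfloor}$.*

*Proof.* Take $s$ groups of $sK$ samples. Let $X$ be the sum of the density of the measure over all tuples with one sample from each group. Then $\mathbb EX=(sK)^s$.

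If two tuples share exactly $t$ samples, the expected product of their densities is the integral of the squared marginal density, which is at most $K^t$. Thus
$$\mathbb EX^2\le\sum_t\binom st(sK)^{2s-t}K^t=(sK)^{2s}(1+1/s)^s.$$
Hence $\Pr(X>0)\ge(\mathbb EX)^2/\mathbb EX^2\ge1/e$. Repeat with disjoint sets of samples. □

The next lemma explains why the threshold is $2^m$. Its bound does not depend on the word or on its length.

**Lemma 6.** *Let $\mu$ be uniform on $\Omega=[0,1]^m$, and let $g\in\mathbb N^{m+1}$ with $|g|=jm$. Label the points of the first coordinate of $\Omega^{j+1}$ by $\mathtt a$, and all other points by $\mathtt b$. The set of tuples whose points spell $w(g)$ carries a $2^m$-spread probability measure.*

*Proof.* Start with independent uniform points. Attach the $\mathtt a$-points in increasing order to the letters $\mathtt a$ of $w(g)$, and do the same for $\mathtt b$. For a point with value $t$, let $t^-$ be the value attached to the nearest preceding letter of the other kind, or 0 if there is none. Move all points simultaneously by
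$$t\longmapsto(t+t^-)/2.$$
Almost surely the new positions increase along $w(g)$, so they spell this word. We show that their law is $2^m$-spread.

Choose a set $T$ of coordinates and fix the original points outside $T$. Consider the map from the original to the new positions of the $m|T|$ points in $T$, ignoring the null set of ties. It is affine on each of finitely many regions. With the points ordered along $w(g)$, its matrix on each region is triangular with diagonal entries $1/2$.

The map is also injective, because the original points can be recovered letter by letter. Suppose that the points attached to a prefix of $w(g)$ are known. Then the kind of the next letter and its value $t^-$ are known. To each unused point of that kind assign a number: its new position if it belongs to $T$, and $(t+t^-)/2$ if it is a fixed point of value $t$. The point attached next has the smallest number, and this number determines its original value.

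The conditional density of the new positions in $T$ is therefore at most $2^{m|T|}$. Averaging over the fixed points completes the proof. □

**Lemma 7.** *Let $n\ge m^82^m$ and fix a variable $z$ of $\alpha_{n,m}$. With probability $1-o(1)$, every word $w(g)$ with $g\in\mathbb N^{m+1}$ and $|g|$ divisible by $m$ is generated by a substitution that erases $z$.*

*Proof.* Split the other variables into sets $X_1,X_2$ of size at least $n/3$. For $q\ge n/3$, $s\le2m^3$ and $K\le21\cdot2^m$, the failure probability in Lemma 5 is $e^{-\Omega(m^2)}$. We may therefore apply that lemma to $e^{O(m\log m)}$ sets simultaneously.

*Short words.* There are $e^{O(m\log m)}$ vectors with $|g|=jm$ and $j<m^3$. Lemmas 5 and 6 give, for each of them, $j+1$ variables of $X_1$ that generate $w(g)$.

*Pieces of long words.* Let $U$ be the set of non-negative vectors $u\in\mathbb R^{m+1}$ whose coordinates are multiples of $m^{-2}$ and which satisfy $1\le|u|\le1+2/m$. Then $|U|=e^{O(m\log m)}$. For $u\in U$, the conditions
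$$p_i\ge u_i/(2|u|)\qquad(0\le i\le m)$$
define a copy of the simplex scaled by $1/2$. The gaps of a variable thus satisfy them with probability $2^{-m}$. With probability $1-o(1)$, every $u$ has such a variable $x_u\in X_1$. Fix the points of $X_1$.

Call $h\in\mathbb N^{m+1}$ a *$u$-piece* if $|h|=sm$ for an integer $s$ with $m^3\le s<2m^3$, and $h_i/|h|\le u_i$ for all $i$. We claim that, with probability $1-o(1)$, for all $u\in U$ every $u$-piece is a sum of vectors $v_{x_u}(y)$ with $y\in X_2$.

Record for each $y\in X_2$ the sequence of gaps of $x_u$ into which its $m$ points fall. These are independent samples from $\mu=p^{\otimes m}$. Put $\ell=|h|$. Arrange $h_i$ copies of each index $i$ in uniformly random order, and cut the result into $s$ sequences of length $m$. We compare the law of any $t$ of these sequences with $tm$ independent draws from $h/\ell$.

- If $t\le m^2$, the ratio is at most $\prod_{i<tm}(1-i/\ell)^{-1}\le e^{(tm)^2/\ell}\le e^t$.
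- If $t>m^2$, regard the whole arrangement as $\ell$ independent draws conditioned on having counts $h$. These are the most likely of at most $(\ell+1)^m$ possible counts. So the ratio is at most $(2m^4)^m\le e^t$.

Moreover $h_i/\ell\le2(1+2/m)p_i$, so passing from $h/\ell$ to $p$ costs at most $e^22^m$ per sequence. As $e^3<21$, the law of the $s$ sequences is $(21\cdot2^m)$-spread. There are $e^{O(m\log m)}$ pairs $(u,h)$, so Lemma 5 proves the claim.

*Long words.* Let $|g|=jm$ with $j\ge m^3$. Write $j=\sum_ls_l$ with integers $m^3\le s_l<2m^3$. The matrix $(g_is_l/j)_{i,l}$ has integer row sums $g_i$ and integer column sums $s_lm$. By the integrality theorem for flows, each entry can be rounded up or down so that all these sums are preserved.

The resulting columns $h$ add up to $g$ and satisfy $h_i/|h|\le g_i/|g|+m^{-4}$. Round the right-hand sides up to multiples $u_i$ of $m^{-2}$. Then
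$$1\le|u|\le1+(m+1)(m^{-4}+m^{-2})\le1+2/m,$$
so all columns are $u$-pieces for the same $u\in U$. Hence $g=\sum_{y\in X_2}c_yv_{x_u}(y)$ with $c_y\in\mathbb N$. Map $x_u$ to $\mathtt a$, map each $y\in X_2$ to $\mathtt b^{c_y}$, and erase the other variables. This generates $w(g)$. □

**Theorem 4.** *If $n\ge m^82^m$, then with probability $1-o(1)$ the language $L(\alpha_{n,m})$ has no telltale.*

*Proof.* By (2), a witness for $z$ would have the form treated in Lemma 7, up to exchanging the letters. So with probability $1-o(1)$, the variable $z$ has no witness.

If $\alpha_{n,m}$ is not succinct, some morphism fixes it and erases a variable. This morphism maps another variable to a word of length at least two. Hence a factor $yy'$ has $m$ disjoint occurrences, which forces $y\ne y'$. For a given pair this has probability $1/\binom{nm}{m}\le n^{-m}$. So $\alpha_{n,m}$ is succinct with probability at least $1-n^{2-m}$, and Lemma 1 applies. □

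## 7 Concluding Remarks

Over three or more letters, every terminal-free extended pattern language has a telltale [Rei08]. Over two letters, a succinct pattern of frequency at most $m$ with a telltale can have $2^{\Theta(m^2)}$ variables and no more, while a random pattern with $m$ occurrences per variable loses its telltale at $2^{m+O(\log m)}$ variables.

Two gaps remain. Theorems 1 and 2 place all limit points of $m^{-2}\log_2N(m)$ between $1.56$ and $2$, and we do not know whether this sequence converges. Theorems 3 and 4 leave open the polynomial factor in the threshold for random patterns.
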